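\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}

\title{Lower bounds and exact contraction rates for constrained deep Gaussian processes on ridge functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bachoc and Lagnoux obtained posterior contraction rates, in density estimation and classification, for deep Gaussian processes whose layers are conditioned to have bounded values and derivatives. We show that these constraints have a polynomial cost on functions of one linear form in dimension $d\ge2$. For arbitrary fixed covariance functions and almost every half-space step function, the posterior cannot contract faster than $n^{-D/(2D+2d-2)}$. Here $D$ depends only on the width of the first layer, the Lipschitz bound on the later layers and the height of the step. If the first layer is stationary with a radially non-increasing spectral density, then for all depths, widths and constraint levels the bound is $n^{-1/(2d)}$ for half-spaces, and $n^{-\beta/((1-\beta)d)}$ for some $\beta$-H\"older ridge functions, when $0<\beta<d/(d+2)$. Two-layer examples, whose rates we find exactly, show that the exponent $1/(2d)$ is optimal for steps of known height and that, for large $d$, the effective dimension $(1-\beta)d$ is optimal up to an additive $4\beta$. For half-spaces, removing either constraint allows an exponent that does not depend on $d$.
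\end{abstract}

\section{Introduction}

The frequentist behaviour of a Gaussian process prior is well understood. Its concentration function yields upper bounds on the posterior contraction rate \cite{vz08}, as well as lower bounds \cite{cas}. Its limitations are also documented. Gaussian priors are suboptimal on spatially inhomogeneous functions \cite{aw}, much as linear estimators are on images with edges \cite{kt}. Giordano, Ray and Schmidt-Hieber \cite{grs} proved, in the white noise model, that no centered Gaussian prior contracts faster than $n^{-(d+2)/(4d+4)}$ uniformly over Lipschitz generalized additive functions of $d$ variables, although the minimax rate is about $n^{-1/3}$.

Deep Gaussian processes \cite{dl}, which are compositions $Z_H\circ\dots\circ Z_1$ of independent Gaussian processes, are meant to overcome these limitations. In regression, suitable hierarchical versions attain the minimax rates of compositional classes up to logarithms; see Finocchio and Schmidt-Hieber \cite{fsh} and, mainly for tempered posteriors, Castillo and Randrianarisoa \cite{cr}.

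Bachoc and Lagnoux \cite{bl} study density estimation and classification. They condition the inner layers to take values in a cube, and the outer layers to have bounded first derivatives. A similar conditioning is used for inverse problems in \cite{ad}. The general theorems of \cite{bl} allow arbitrary covariance functions, and the constraint levels may be as large as one likes. The examples given there recover the rates of a single Gaussian process. The authors propose, as future work, to obtain faster rates on functions with a composition structure.

In this article, we examine how far this program can go for the simplest compositions, the ridge functions $x\mapsto g(\theta\cdot x)$. We consider a step function $g$, which corresponds to a linear decision boundary with label noise and is a parametric problem. We also consider a $\beta$-H\"older function $g$ with $\beta<1$, for which the benchmark is the univariate rate $n^{-\beta/(2\beta+1)}$. The obstacle comes from the two constraints together. The outer layers cannot sharpen a transition, because their slopes are bounded. The first layer cannot compensate by being a steep linear map, because its values are bounded. It must therefore contain high frequencies, and their prior cost depends on $d$.

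Our first lower bound, Theorem \ref{th:all}, holds for all covariance functions. It shows that every constrained deep Gaussian process is polynomially slower than $n^{-1/2}$ at almost every half-space. For a fixed first-layer width and a fixed Lipschitz bound, the exponent is $O(1/d)$, even if the covariance functions vary with $n$. Theorem \ref{th:stat} concerns the usual stationary first layers. It gives the bound $n^{-1/(2d)}$ for half-spaces and, when $\beta<d/(d+2)$, the bound $n^{-\beta/((1-\beta)d)}$ for rough H\"older ridge functions. These two exponents do not depend on the depth, the widths, the constraint levels or the outer covariance functions.

We then give examples showing that Theorem \ref{th:stat} is sharp. Theorem \ref{th:holder} finds the exact rate of a two-layer Mat\'ern prior on rough H\"older ridge functions, for a sufficiently wide and smooth hidden layer. This rate is polynomially faster than the one in \cite[Theorem 4.3]{bl}. For large $d$, constrained depth thus removes a fraction $\beta$ of the dimension, and with these stationary first layers it cannot remove more. Theorem \ref{th:step} attains every exponent below $1/(2d)$ for steps of known height. Theorem \ref{th:free} obtains, for half-spaces, the rate $n^{-1/6}$ without the value constraint and a nearly parametric rate without the derivative constraint.

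The lower bounds in \cite{cas,aw,grs,ad} concern priors built from one Gaussian process. We are not aware of earlier ones for the constrained compositions of \cite{bl}. Several of our tools are borrowed. We pass from prior to posterior by comparing the masses of two balls, as in \cite{cas}. Testing against a function that correlates with the target but not with simple functions is the generalized discrepancy method of communication complexity (see \cite{she}); the discrepancy of low-dimensional half-spaces is bounded in \cite{hhl,achs}. Our estimate of this kind rests on the smoothing property of the Radon transform \cite{nat}. The hidden layer in Theorem \ref{th:holder} is a truncated version of Assouad's embedding \cite{ass}, and the prior in Theorem \ref{th:step} resembles level set priors \cite{ils}.

Section \ref{sec:setting} describes the setting. The lower bounds are stated in Section \ref{sec:lower} and the examples in Section \ref{sec:examples}. Appendix \ref{app:inter} collects intermediate results, and Appendix \ref{app:proofs} contains the proofs of the theorems.

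\section{Setting and preliminary notation}\label{sec:setting}

\subsection{Constrained deep Gaussian priors}

Throughout, $d\ge2$ and $T=[-1,1]^d$. We write $|\cdot|$ for the Euclidean norm of a vector and the volume of a set, and $\norm{\cdot}_2$ for the norm of $L^2(T)$.

Let $H\ge2$, $d_1=d$ and $d_{H+1}=1$. For $l=1,\dots,H$, let $Z_l\colon\R^{d_l}\to\R^{d_{l+1}}$ be a centered Gaussian process. All the components $Z_{l,i}$ are independent and continuous, and they are continuously differentiable for $l\ge2$. Following \cite{bl}, $Z_{c,l}$ denotes $Z_l$ conditioned on the \emph{value constraints} and the \emph{derivative constraints}
\[
\norm{Z_{l,i}}_\infty\le1\quad(l\le H-1),\qquad
\norm{\partial_jZ_{l,i}}_\infty\le K_{l,i,j}\quad(l\ge2),
\]
where the norms are taken on $[-1,1]^{d_l}$ and $K_{l,i,j}>0$. These events have positive probability. Other value bounds reduce to $1$ by rescaling \cite[Appendix A]{bl}.

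The prior $\Pi$ is the law of
\[
Z_c=G\circ Z_{c,1},\qquad G=Z_{c,H}\circ\dots\circ Z_{c,2}.
\]
We summarize the architecture by the two numbers
\[
m=d_2,\qquad L=\prod_{l=2}^H\max_i\sum_jK_{l,i,j}.
\]
The function $G$ is independent of $Z_{c,1}$ and is $L$-Lipschitz on $[-1,1]^m$ for the maximum norm. Our lower bounds use nothing else about $G$. As in \cite{bl}, the prior does not depend on $n$. The only exception is Theorem \ref{th:all}(ii).

A Mat\'ern process of smoothness $\alpha>0$ on $\R^k$ is a centered stationary Gaussian process with spectral density $(1+|\lambda|^2)^{-\alpha-k/2}$.

\subsection{Statistical models and rates}

A bounded function $z$ on $T$ defines the law $P_z$ of one observation. In density estimation, $P_z$ has density $e^z/\int_Te^z$. In classification, $P_z$ is the law of $(U,V)$, where $U$ is uniform on $T$, $V\in\{0,1\}$ and $\P(V=1\mid U)=\Psi(z(U))$, with $\Psi$ the logistic function. \emph{All the results hold in both models.}

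The data $\Dn$ consist of $n$ independent observations from $P_{z_0}$, with expectation $\E_0$. Let $h(z,z')$ be the Hellinger distance between $P_z$ and $P_{z'}$. In classification, since $z_0$ is bounded, $h(z,z_0)$ is equivalent to the loss $\norm{\Psi(z)-\Psi(z_0)}_2$ used in \cite{bl}.

The posterior \emph{contracts at rate} $\eps_n$ at $z_0$ if $\E_0\Pi(h(z,z_0)>M_n\eps_n\mid\Dn)\to0$ whenever $M_n\to\infty$. We call $\eps_n$ a \emph{lower rate} at $z_0$ if, for some $c>0$,
\begin{equation}\label{eq:lowerrate}
\liminf_{n\to\infty}\E_0\Pi\bigl(h(z,z_0)\le c\,\eps_n\mid\Dn\bigr)=0.
\end{equation}
This excludes contraction at any rate $o(\eps_n)$. We call $\eps_n$ the \emph{exact rate} if the posterior contracts at rate $\eps_n$ and \eqref{eq:lowerrate} holds with a limit in place of the lower limit.

\subsection{Two families of ridge functions}

Fix $a>0$. Let $\nu$ be the uniform probability on $\Theta=\mathbb S^{d-1}\times[-1/2,1/2]$. The \emph{half-space functions} are
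\[
z_{\theta,b}(x)=a\sgn(\theta\cdot x-b),\qquad(\theta,b)\in\Theta.
\]

For $0<\beta<1$, a \emph{$\beta$-H\"older ridge function} with constant $M>0$ is a function $z_0(x)=g(\theta\cdot x)$, where $\theta\in\mathbb S^{d-1}$ and $|g(u)-g(u')|\le M|u-u'|^\beta$. We say that a bounded function $z_0$ is \emph{$\beta$-rough} if there is $c>0$ such that, for every small $t>0$, some vector $v$ of length $t$ satisfies
\[
\int_{|x|\le3/4}\bigl(z_0(x+v)-z_0(x)\bigr)^2dx\ge c\,t^{2\beta}.
\]
The Weierstrass function $g(u)=\sum_{j\ge0}2^{-j\beta}\cos(2\pi2^ju)$ gives, for every $\theta$, a $\beta$-H\"older ridge function that is $\beta$-rough. Indeed, for $v=t\theta$, the integral is at least a constant times
\[
\int_{-1/2}^{1/2}\bigl(g(u+t)-g(u)\bigr)^2du=2\sum_{j\ge0}2^{-2j\beta}\sin^2(\pi2^jt),
\]
and it suffices to keep the term with $1/4<2^jt\le1/2$.

\section{Lower bounds in density estimation and classification}\label{sec:lower}

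\subsection{Arbitrary covariance functions}

Every prior draw has oscillation at most $2L$, so half-space functions cannot be approximated at all if $L<a$. For $L\ge a$, set
\begin{equation}\label{eq:D}
D=\lfloor L/a\rfloor\quad\text{if }m=1,\qquad
D=m\lceil\pi\sqrt m\,L/a\rceil\quad\text{if }m\ge2.
\end{equation}

\begin{theorem}\label{th:all}
Let $m\ge1$ and $L\ge a$, and consider constrained deep Gaussian priors with these values of $m$ and $L$ and with arbitrary covariance functions.
\begin{enumerate}
\item[(i)] For each such prior and for $\nu$-almost every $(\theta,b)$, the sequence
\[
n^{-D/(2D+2d-2)}
\]
is a lower rate at $z_{\theta,b}$.
\item[(ii)] For $\gamma\in(0,1)$, there are $c>0$ and $n_0$, depending only on $(d,m,L,a,\gamma)$, with the following property. For each $n\ge n_0$ and each such prior, there is a set of $(\theta,b)$ of $\nu$-measure at least $1-\gamma$ on which, whatever the data,
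\[
\Pi\bigl(h(z,z_{\theta,b})\le c\,n^{-D/(d-1)}\mid\Dn\bigr)\le e^{-n}.
\]
\end{enumerate}
\end{theorem}

The exponent in (i) is always smaller than $1/2$. It equals $1/(2d)$ when $m=1$ and $L<2a$. Part (ii) shows that, for fixed $m$ and $L$, the exponent remains $O(1/d)$ when the covariance functions are chosen according to $n$.

Since (ii) holds for all data, the triangle inequality extends it, with $c/2$ in place of $c$, to the smooth truths $a\tanh(\lambda(\theta\cdot x-b))$ with $\lambda$ large enough in terms of $n$. In the worst-case sense, the discontinuity of $z_{\theta,b}$ is thus inessential.

\subsection{Stationary first layers}

For $\alpha\ge0$, consider the following condition.
\begin{itemize}
\item[$(A_\alpha)$] Each $Z_{1,i}$ is the sum of a stationary Gaussian process, with a spectral density satisfying $\mu_i(\lambda)\le C|\lambda|^{-d-2\alpha}$, and of an independent Gaussian affine function. Either term may be zero.
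\end{itemize}
A radially non-increasing spectral density satisfies $(A_0)$, because it is integrable. Mat\'ern processes of smoothness at least $\alpha$ satisfy $(A_\alpha)$. The squared exponential process satisfies $(A_\alpha)$ for all $\alpha$.

\begin{theorem}\label{th:stat}
Consider a constrained deep Gaussian prior satisfying $(A_\alpha)$, with any depth, widths, constraint levels and outer covariance functions. Let $s=d+2\alpha$ and $0<\beta<1$.
\begin{enumerate}
\item[(i)] At every half-space function, $n^{-1/(2s)}$ is a lower rate.
\item[(ii)] If $(1-\beta)s>2\beta$, then $n^{-\beta/((1-\beta)s)}$ is a lower rate at every $\beta$-rough function.
\item[(iii)] If $\alpha>\beta$, then $n^{-\beta/(2\beta+(1-\beta)s)}$ is a lower rate at every $\beta$-rough function.
\end{enumerate}
\end{theorem}

In particular, a squared exponential first layer gives no polynomial rate at these functions, whatever layers follow it. Note that H\"older ridge functions are within the scope of \cite[Theorems 3.1 and 3.2]{bl} for Mat\'ern layers and large constraint levels: a multiple of $z_0$ goes in the first layer, and the other layers are linear.

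\section{Examples of exact rates for specific priors}\label{sec:examples}

\subsection{Mat\'ern layers and H\"older ridge functions}

\begin{theorem}\label{th:holder}
For $0<\beta<1$, there is an integer $m_\beta\ge5$, depending only on $\beta$, with the following property. Let $H=2$ and $m\ge m_\beta$. Let the components of $Z_1$ be Mat\'ern of smoothness $\alpha$ on $\R^d$, and let $Z_2$ be Mat\'ern of smoothness $2$ on $\R^m$. Assume that
\begin{equation}\label{eq:cond}
\alpha\ge\frac{\beta}{1-\beta},\qquad(1-\beta)(d+2\alpha)\ge\beta(m+2).
\end{equation}
Let $z_0$ be a $\beta$-H\"older ridge function with constant $M$, and assume $\min_jK_{2,1,j}\ge K_0M$, where $K_0$ is a constant depending only on $(\beta,d)$. Then the posterior contracts at $z_0$ at rate
\[
\eps_n=n^{-\beta/(2\beta+(1-\beta)(d+2\alpha))}.
\]
If $z_0$ is also $\beta$-rough, this rate is exact.
\end{theorem}

Since $d+2\alpha>2$, this rate is polynomially faster than the rate $n^{-\beta/(d+2\alpha)}$ of \cite[Theorem 4.3]{bl}. The gain comes from representing $z_0$ by layers that change with the target accuracy, whereas the concentration function of \cite{bl} is attached to one fixed representation.

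Now suppose that $d\ge\beta m_\beta/(1-\beta)$, and take $m=m_\beta$ and $\alpha=\beta/(1-\beta)$. Fix a $\beta$-rough $\beta$-H\"older ridge function. Let $\rho^*$ be the supremum of the $\rho$ for which some constrained prior satisfying $(A_0)$ contracts there at rate $n^{-\rho}$. Theorems \ref{th:stat} and \ref{th:holder} give
\begin{equation}\label{eq:sandwich}
\frac{\beta}{(1-\beta)d+4\beta}\le\rho^*\le\frac{\beta}{(1-\beta)d}.
\end{equation}

\subsection{A Mat\'ern layer followed by a sigmoid}

Let $K>a$. Choose an odd, non-decreasing, infinitely differentiable function $\sigma$ such that $\norm{\sigma'}_\infty=K/a$ and $\sigma=1$ on $[1-2\tau,\infty)$ for some $\tau\in(0,1/2)$. This is possible because $K/a>1$. Let $\xi$ be a standard Gaussian variable.

\begin{theorem}\label{th:step}
Let $H=2$ and $m=1$. Let $Z_1$ be Mat\'ern of any smoothness $\alpha>0$, let $Z_2=\xi\sigma$ and let $K_{2,1,1}=K$. Then $n^{-1/(2d+4\alpha)}$ is the exact rate at every half-space function.
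\end{theorem}

The derivative constraint reads $|\xi|\le a$, so this prior uses the height of the step. The priors in the lower bounds are allowed to use it too.

Letting $\alpha\to0$, we see that the supremum of the exponents attainable at all half-space functions is exactly $1/(2d)$ in each of two classes of constrained priors. The first consists of all priors satisfying $(A_0)$. The second consists of all priors with $m=1$ and a given $L\in(a,2a)$, with arbitrary covariance functions.

\subsection{Removing one of the constraints}

\begin{theorem}\label{th:free}
The following statements hold at every half-space function, for every $d\ge2$.
\begin{enumerate}
\item[(i)] If the value constraint is removed from the prior of Theorem \ref{th:step}, the posterior contracts at rate $n^{-1/6}$.
\item[(ii)] Let $A>a$ and, with independent standard Gaussian coefficients, let
\[
Z_1(x)=\xi_0+\sum_{i=1}^d\xi_ix_i,\qquad
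Z_2(u)=\sum_{j\ge1}j^{-2}\xi'_j\,\sigma(2^ju).
\]
Condition on $\norm{Z_1}_\infty\le1$ and $\norm{Z_2}_\infty\le A$, with no derivative constraint. The posterior based on $Z_2\circ Z_1$ contracts at rate $n^{-1/2}(\log n)^{5/2}$.
\end{enumerate}
\end{theorem}

Both first layers satisfy $(A_0)$. The rate in (i) beats the lower bound $n^{-1/(2d)}$ as soon as $d\ge4$, so neither constraint can be omitted from Theorem \ref{th:stat}(i). In (ii), the outer layer is continuous but is not differentiable at the origin.

\section{Conclusion}

Value and derivative constraints, imposed together, restrict what a deep Gaussian prior can gain from a composition structure. For every choice of covariance functions, they cause a polynomial loss on half-spaces. For the usual stationary first layers, they cause a curse of dimensionality that no choice of depth, widths or constraint levels removes.

Some questions remain open. We do not know whether $D$ can always be replaced by $1$ in Theorem \ref{th:all}(i). As it stands, that theorem gives an exponent tending to zero only when $D=o(d)$. Our lower bounds for H\"older functions require $(A_\alpha)$, and \eqref{eq:sandwich} leaves a gap of $4\beta$ in the effective dimension. Finally, it would be useful to attain the rate of Theorem \ref{th:step} without knowing $a$.

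\appendix

\section{Preliminary notation and intermediate results}\label{app:inter}

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$ or on the scales $\eps$ and $t$. We set $\widehat F(\lambda)=\int e^{-i\lambda\cdot x}F(x)\,dx$. We let $\mathcal K(z,z')$ be the maximum of the first two moments of $\log(dP_z/dP_{z'})$ under $P_z$.

\subsection{Comparison of distances}

\begin{lemma}\label{lem:dist}
In both models, the following statements hold.
\begin{enumerate}
\item[(a)] $h(z,z')\le C\norm{z-z'}_\infty$.
\item[(b)] If $\norm{z}_\infty,\norm{z'}_\infty\le A$, then $h(z,z')\le C\norm{z-z'}_2$ and
\begin{equation}\label{eq:dist}
\min_{\zeta\in\R}\norm{z-z'-\zeta}_2\le Ch(z,z'),\qquad\mathcal K(z',z)\le Ch(z,z')^2,
\end{equation}
where $C$ depends only on $(A,d)$.
\item[(c)] There are $\eps_0>0$ and $C$, depending only on $(A,L,d)$, such that \eqref{eq:dist} holds whenever $\norm{z'}_\infty\le A$, the oscillation of $z$ is at most $2L$, and $h(z,z')\le\eps_0$.
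\end{enumerate}
\end{lemma}

\begin{proof}
In density estimation, (a) follows from \cite[Lemma 3.1]{vz08} and $h\le\sqrt2$. In classification, it holds because $\sqrt\Psi$ and $\sqrt{1-\Psi}$ are Lipschitz.

In (b), the densities $p,p'$ of the two laws are bounded above and away from zero. Hence $|p-p'|$, $|\sqrt p-\sqrt{p'}|$ and $|\log p-\log p'|$ are comparable. The Kullback--Leibler divergence is at most the chi-square divergence, which gives the bound on $\mathcal K$. In classification, the three differences are also comparable to $|z-z'|$. In density estimation, $\log p-\log p'=z-z'-\zeta$ for a constant $\zeta$ with $|\zeta|\le C\norm{z-z'}_2$. This proves (b).

For (c) in density estimation, subtract a constant from $z$ and apply (b). In classification, $\norm z_\infty>A+2L+1$ would force $|z-z'|\ge1$ everywhere, which is impossible for small $\eps_0$. So (b) applies again.
\end{proof}

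\subsection{From prior mass to posterior rates}

For a constrained prior and a bounded $z_0$, define the non-increasing function
\[
\phi(\eps)=-\log\P\bigl(h(Z_c,z_0)\le\eps\bigr).
\]
We recall \cite[Lemma 8.1]{ggv}: if $\mathcal K(z_0,z)\le\eps^2$ on a set $B$, then
\begin{equation}\label{eq:evidence}
\int\frac{dP_z^n}{dP_{z_0}^n}(\Dn)\,d\Pi(z)\ge\Pi(B)e^{-2n\eps^2}
\quad\text{with probability at least }1-\frac1{n\eps^2}.
\end{equation}
The next lemma applies the argument of \cite[Lemma 1]{cas} to consecutive dyadic radii. In this way, no lower bound on the prior mass is needed.

\begin{lemma}\label{lem:lower}
Let $\kappa>0$. If $\limsup_{\eps\to0}\eps^\kappa\phi(\eps)>0$, then $n^{-1/(2+\kappa)}$ is a lower rate at $z_0$. If $c\le\eps^\kappa\phi(\eps)\le C$ for all small $\eps$, then \eqref{eq:lowerrate} holds for this rate with a limit.
\end{lemma}

\begin{proof}
The claim is trivial if $\phi$ takes the value $+\infty$. Otherwise, Lemma \ref{lem:dist}(c), \eqref{eq:evidence} and Fubini's theorem give, for $\eps\le\eps_0$ and $\eps'>0$,
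\begin{equation}\label{eq:twoballs}
\E_0\Pi\bigl(h(z,z_0)\le\eps'\mid\Dn\bigr)\le\frac{C_1}{n\eps^2}+\exp\bigl(\phi(\eps)-\phi(\eps')+C_1n\eps^2\bigr).
\end{equation}
There is $c_1>0$ such that $\phi(2^{-j-1})-\phi(2^{-j})\ge c_12^{j\kappa}$ for infinitely many $j$. If not, summation and monotonicity would give $\phi(\eps)=o(\eps^{-\kappa})$. For these $j$, take
\[
\eps=2^{-j},\qquad\eps'=\eps/2,\qquad n=\lfloor c_12^{j(2+\kappa)}/(2C_1)\rfloor.
\]
The right-hand side of \eqref{eq:twoballs} tends to zero, and $\eps'\ge cn^{-1/(2+\kappa)}$.

Under the two-sided bound, take instead $\eps=n^{-1/(2+\kappa)}$ and $\eps'=c'\eps$ for every $n$, with $c'$ small.
\end{proof}

For upper bounds, we use a variant of the testing argument of \cite{ggv}. The net is allowed to be coarser far from the truth.

\begin{lemma}\label{lem:upper}
Let $\Pi$ be a prior on bounded functions. Let $\eps_n\to0$ and $N_n\to\infty$, with $N_n\le n\eps_n^2$. Assume the following for large $n$.
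\begin{enumerate}
\item[(a)] For some $C_0$, $\Pi(\mathcal K(z_0,z)\le C_0N_n/n)\ge e^{-C_0N_n}$.
\item[(b)] For every $C_1$, there are a constant $C_2$, measurable sets $\mathcal B_n$ with $\Pi(\mathcal B_n^c)\le e^{-C_1N_n}$, and sets $\mathcal N_n$ of at most $e^{C_2n\eps_n^2}$ functions, such that each $z\in\mathcal B_n$ has some $z'\in\mathcal N_n$ with
\[
h(z,z')\le\tfrac14h(z,z_0)+C_2\eps_n.
\]
\end{enumerate}
Then the posterior contracts at rate $\eps_n$ at $z_0$.
\end{lemma}

\begin{proof}
Take $C_1=4C_0$ and $M\ge12C_2$. If $z\in\mathcal B_n$ and $h(z,z_0)>M\eps_n$, then $h(z,z')<h(z,z_0)/3$. Hence $h(z',z_0)>2M\eps_n/3$ and $h(z,z')<h(z',z_0)/2$.

By \cite[Proposition D.8]{gv}, there is a test of $z_0$ against the Hellinger ball with center $z'$ and radius $h(z',z_0)/2$ whose two errors are at most $\exp(-nh(z',z_0)^2/8)$. Take the maximum of these tests over the $z'\in\mathcal N_n$ with $h(z',z_0)>2M\eps_n/3$. Together with \eqref{eq:evidence}, this gives
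\[
\E_0\Pi\bigl(h(z,z_0)>M\eps_n\mid\Dn\bigr)\le\frac1{C_0N_n}+e^{(C_2-M^2/18)n\eps_n^2}
+e^{3C_0N_n}\bigl(e^{-4C_0N_n}+e^{-M^2n\eps_n^2/18}\bigr).
\]
The right-hand side tends to zero if $M$ is large enough.
\end{proof}

\subsection{Facts on Gaussian measures}

We use the following known results.
\begin{itemize}
\item[(G1)] Let $Y$ be a Gaussian element of a Hilbert space whose covariance operator has norm at most $\omega^2$. If $F$ is $1$-Lipschitz, then $\P(F(Y)\ge\E F(Y)+x)\le e^{-x^2/(2\omega^2)}$ for $x>0$ \cite{led}. For a stationary process with independent components, viewed in $L^2(S)$ with $S\subset\R^d$ bounded, Plancherel's identity shows that $\omega^2$ can be taken as $(2\pi)^d$ times the supremum of the spectral densities.

\item[(G2)] Let $Q$ be a polynomial of degree at most $D$ in a finite-dimensional random vector, and let $p\ge2$. If the vector is Gaussian, then $\norm Q_{L^p}\le p^{D/2}\norm Q_{L^2}$ \cite[Chapter 5]{jan}. If it is log-concave, then $\norm Q_{L^p}\le(Cp)^D\norm Q_{L^2}$ with an absolute constant $C$ \cite[Theorem 7]{cw}.

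\item[(G3)] Let $Z$ be a centered Gaussian process, $w$ an element of its reproducing kernel Hilbert space $\mathbb H$, and $B$ a symmetric Borel set. The Cameron--Martin formula gives $\P(Z-w\in B)\ge e^{-\norm w_{\mathbb H}^2/2}\P(Z\in B)$.

\item[(G4)] Let $Z$ be Mat\'ern of smoothness $\alpha$ on $[-1,1]^k$. Then $-\log\P(\norm Z_\infty<\eps)\le C\eps^{-k/\alpha}$ \cite[Lemma 3]{vz11}. Moreover, $\norm w_{\mathbb H}$ is at most a constant times the Sobolev norm of order $\alpha+k/2$ of any extension of $w$ to $\R^k$ \cite[Section 3.1]{vz11}. We always obtain the extension by multiplying by a fixed smooth cutoff, and we bound norms of fractional order by interpolation between the adjacent integer orders.

\item[(G5)] Let $Z$ be as in (G4) and let $C_1>0$. For large $N$, there is a set of probability at least $1-e^{-C_1N}$ that is covered by $e^{CN}$ uniform balls of radius $CN^{-\alpha/k}$, where $C$ depends on $C_1$. This follows from (G4) and \cite[Theorem 2.1]{vz08}. It remains true for $Z$ conditioned on a fixed event of positive probability, and the centers can be chosen in that event after doubling the radius.
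\end{itemize}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{th:all}}

The first step replaces the outer layers by a polynomial of bounded degree.

\begin{lemma}\label{lem:poly}
Let $D$ be as in \eqref{eq:D}. There are $\eta\in(0,a)$ and $B\ge1$, depending only on $(m,L,a)$, with the following property. For every function $G$ on $[-1,1]^m$ that is $L$-Lipschitz for the maximum norm, there is a polynomial $P$ of total degree at most $D$, whose coefficients have absolute sum at most $B$, such that
\[
P\ge1\ \text{ on }A_+=\{G\ge a-\eta\},\qquad P\le-1\ \text{ on }A_-=\{G\le-a+\eta\}.
\]
\end{lemma}

\begin{proof}
If $A_+$ or $A_-$ is empty, a constant polynomial works. We may thus assume that $G$ changes sign, so that $|G|\le2L$.

Let $m=1$. Choose $\eta$ so small that $\ell=2(a-\eta)/L>2/(D+1)$. The closed sets $A_+$ and $A_-$ are at distance at least $\ell$. So at most $D$ components of $[-1,1]\setminus(A_+\cup A_-)$ have one endpoint in each set. With $u_i$ their midpoints, one of the two polynomials $\pm\prod_i\bigl(2(u-u_i)/\ell\bigr)$ has the required properties.

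Let $m\ge2$ and $q=D/m$. Let $\vartheta_1,\dots,\vartheta_m$ be independent angles with the Fej\'er--Korovkin density, which is proportional to
\[
\Bigl|\sum_{k=0}^q\sin\Bigl(\frac{(k+1)\pi}{q+2}\Bigr)e^{ik\vartheta}\Bigr|^2.
\]
This is an even trigonometric polynomial of degree $q$, and $\E\cos\vartheta_i=\cos(\pi/(q+2))$. Consequently, the formula
\[
P_0(\cos y_1,\dots,\cos y_m)=\E\,G\bigl(\cos(y_1+\vartheta_1),\dots,\cos(y_m+\vartheta_m)\bigr)
\]
defines a polynomial of degree at most $q$ in each variable. On the cube,
\[
|P_0-G|\le L\Bigl(\sum_{i=1}^m\E(2-2\cos\vartheta_i)\Bigr)^{1/2}\le\frac{\pi L\sqrt m}{q+2}=:a'<a.
\]
Take $\eta=(a-a')/2$ and $P=P_0/\eta$. Since $|P|\le2L/\eta$ on the cube, equivalence of norms in finite dimension bounds the coefficients.
\end{proof}

Next we construct a test function that is concentrated near the hyperplane and has little low-frequency content. The sections $T\cap\{\theta\cdot x=u\}$ have $(d-1)$-dimensional volume at most $v_+$, and at least $v_->0$ if $|u|\le3/4$, where $v_\pm$ depend only on $d$.

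Let $\psi_0=\frac12\sgn\cdot\mathbf 1_{[-1,1]}$. Let $\chi$ be a smooth compactly supported function on $\R$, with integral one and vanishing moments of orders $1,\dots,d$, and let $\chi_R=R^{-1}\chi(\cdot/R)$. Since $\int\psi_0=0$, we have $\norm{\psi_0*\chi_R}_{L^1}\le\norm{\chi'}_{L^1}/R$. Fix $R$ so that this is at most $v_-/(4Bv_+)$, and put
\[
\psi=\psi_0-\psi_0*\chi_R.
\]
Then $\psi$ is bounded and compactly supported, and $|\widehat\psi(k)|\le C\min(1,|k|^d)$. For $F\in L^2(T)$, extended by zero, define
\[
\Lambda_tF(\theta,b)=\frac1t\int_TF(x)\,\psi\Bigl(\frac{\theta\cdot x-b}t\Bigr)dx.
\]
Let $\mathcal T=\{2^{-j}:j\ge2\}$.

\begin{lemma}\label{lem:radon}
We have $\sum_{t\in\mathcal T}t^{1-d}\int_\Theta(\Lambda_tF)^2d\nu\le C\norm F_2^2$.
\end{lemma}

\begin{proof}
The Fourier transform of $b\mapsto\Lambda_tF(\theta,b)$ is $\widehat F(k\theta)\widehat\psi(-tk)$. Plancherel's identity and polar coordinates give
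\[
t^{1-d}\int_\Theta(\Lambda_tF)^2d\nu\le C\int_{\R^d}|\widehat F(\lambda)|^2\,\frac{|\widehat\psi(t|\lambda|)|^2}{(t|\lambda|)^{d-1}}\,d\lambda.
\]
The ratio is at most $C\min\bigl((t|\lambda|)^{d+1},(t|\lambda|)^{1-d}\bigr)$. Since $d\ge2$, its sum over dyadic $t$ is bounded uniformly in $\lambda$.
\end{proof}

For $w=(w_1,\dots,w_m)$, write $w^{\mathbf k}=\prod_iw_i^{k_i}$. The multi-index $\mathbf k$ always has total degree at most $D$.

\begin{lemma}\label{lem:corr}
There are $c_0,c_1>0$, depending only on $(d,m,L,a)$, with the following property. If $t\in\mathcal T$, if $w\colon T\to[-1,1]^m$ is continuous, if $G$ is as in Lemma \ref{lem:poly} and if $h(G\circ w,z_{\theta,b})\le c_0\sqrt t$, then
\begin{equation}\label{eq:event}
\max_{\mathbf k}|\Lambda_t(w^{\mathbf k})(\theta,b)|\ge c_1.
\end{equation}
\end{lemma}

\begin{proof}
Take $c_0\le\eps_0$. By Lemma \ref{lem:dist}(c) and Chebyshev's inequality, there is a constant $\zeta$ such that $|G\circ w-\zeta-z_{\theta,b}|\le\eta$ outside a set of volume at most $Cc_0^2t$. Apply Lemma \ref{lem:poly} to $G-\zeta$. Almost everywhere outside that set, $P(w(x))\sgn(\theta\cdot x-b)\ge1$. Moreover, $|P\circ w|\le B$ on $T$. Treating the two terms of $\psi$ separately, we obtain
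\[
\Lambda_t(P\circ w)(\theta,b)\ge v_--\frac{(B+1)Cc_0^2t}{2t}-Bv_+\norm{\psi_0*\chi_R}_{L^1}\ge\frac{v_-}2,
\]
provided $c_0$ is small. Expanding $P$ into monomials gives \eqref{eq:event} with $c_1=v_-/(2B)$.
\end{proof}

The event \eqref{eq:event} involves the first layer only. It remains to bound its probability.

\begin{proof}[Proof of Theorem \ref{th:all}]
Let $W$ be either $Z_1$ or $Z_{c,1}$, and set
\[
V_t(\theta,b)=\sum_{\mathbf k}\E\bigl[\Lambda_t(W^{\mathbf k})(\theta,b)^2\bigr].
\]
By Lemma \ref{lem:radon},
\begin{equation}\label{eq:var}
\int_\Theta\sum_{t\in\mathcal T}t^{1-d}V_t\,d\nu\le C\sum_{\mathbf k}\E\norm{W^{\mathbf k}}_2^2<\infty.
\end{equation}
The variable $\Lambda_t(W^{\mathbf k})(\theta,b)$ is a limit of Riemann sums, which are polynomials of degree at most $D$ in finitely many values of $W$. The convergence holds in every $L^p$, because $W$ is continuous and $\norm W_\infty$ has all moments. The finite-dimensional laws of $Z_1$ are Gaussian. Those of $Z_{c,1}$ are log-concave, being linear images of a Gaussian measure restricted to a convex set. Hence the corresponding inequality of (G2) applies in each case.

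(i) Take $W=Z_1$. By \eqref{eq:var}, for almost every $(\theta,b)$, we have $V_t\le t^{d-1}$ for all small $t\in\mathcal T$. Let $p=(c_1/e)^{2/D}t^{-(d-1)/D}$. Markov's inequality and (G2) give
\[
\P\bigl(|\Lambda_t(Z_1^{\mathbf k})(\theta,b)|\ge c_1\bigr)\le\bigl(p^{D/2}t^{(d-1)/2}/c_1\bigr)^p=e^{-p}.
\]
Sum over $\mathbf k$ and divide by $\P(\norm{Z_1}_\infty\le1)$. By Lemma \ref{lem:corr},
\[
\phi(c_0\sqrt t)\ge c\,t^{-(d-1)/D}-C.
\]
Lemma \ref{lem:lower} with $\kappa=2(d-1)/D$ proves (i).

(ii) Take $W=Z_{c,1}$. Since $|W^{\mathbf k}|\le1$, the bound in \eqref{eq:var} depends only on $(d,m,L,a)$. For each $t\in\mathcal T$, we thus have $V_t\le Ct^{d-1}/\gamma$ on a set of $\nu$-measure at least $1-\gamma$. On this set, Markov's inequality and the log-concave case of (G2) bound the prior probability of \eqref{eq:event} by $C\exp(-c_2t^{-(d-1)/(2D)})$. The constants depend only on $(d,m,L,a,\gamma)$.

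For fixed $G$, changing the first layer changes $Z_c$ by at most $2L$ in uniform norm. It therefore changes the likelihood of one observation by a factor of at most $e^{4L}$. Since $G$ and $W$ are independent, the posterior probability of any event concerning $W$ is at most $e^{4Ln}$ times its prior probability.

Choose the largest $t\in\mathcal T$ such that $c_2t^{-(d-1)/(2D)}\ge(4L+2)n$. For large $n$, the event \eqref{eq:event} then has posterior probability at most $e^{-n}$, and $\sqrt t\ge cn^{-D/(d-1)}$. Lemma \ref{lem:corr} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:stat}}

The three statements follow from one estimate. It expresses that an increment of size $\delta$ over a distance $t$ requires frequencies of order at least $\delta/t$ in the first layer. For a vector $v$, write $\Delta F(x)=F(x+v)-F(x)$.

\begin{lemma}\label{lem:freq}
Assume $(A_\alpha)$ and let $s=d+2\alpha$. There are $c,C>0$, depending only on the prior and on $\norm{z_0}_\infty$, with the following property. Let $0<t=|v|\le1/8$, let $S\subset\{|x|\le3/4\}$ have positive volume, and put
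\[
\rho=\norm{\Delta z_0}_{L^2(S)},\qquad\delta=\rho/|S|^{1/2}.
\]
If $\delta/t\ge C$, then
\begin{equation}\label{eq:freq1}
\phi(c\rho)\ge c\,\delta^2|S|\,(\delta/t)^s-C.
\end{equation}
If in addition $\sum_i\int|e^{i\lambda\cdot v}-1|^2\mu_i(\lambda)\,d\lambda\le c\,\delta^2$, then
\begin{equation}\label{eq:freq2}
\phi(c\rho)\ge c\,|S|\,(\delta/t)^s-C.
\end{equation}
\end{lemma}

\begin{proof}
Define $\Lambda F=\rho^{-1}\int_S\Delta z_0\,\Delta F$. This linear functional vanishes on constants and satisfies
\[
\Lambda z_0=\rho,\qquad|\Lambda F|\le\norm{\Delta F}_{L^2(S)}\le2\norm F_2.
\]
Both $\rho$ and $\delta$ are bounded in terms of $\norm{z_0}_\infty$. By Lemma \ref{lem:dist}(c), if $c$ is small, then $h(Z_c,z_0)\le c\rho$ implies $\Lambda Z_c\ge3\rho/4$.

Condition on $G$ and extend it to $\R^m$ by projecting onto the cube. The extension is $L$-Lipschitz for the Euclidean norm. Up to the constant factor $1/\P(\norm{Z_1}_\infty\le1)$, it suffices to bound, uniformly in $G$, the probability of
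\[
\mathcal E=\{\Lambda(G\circ Z_1)\ge3\rho/4,\ \norm{Z_1}_\infty\le1\}.
\]
Let $r=c_3\delta/t$, where $c_3$ is a small constant fixed below. By the assumption on $\delta/t$, we may suppose that $r\ge8$. Let $R=r$ for \eqref{eq:freq1} and $R=\infty$ for \eqref{eq:freq2}.

\emph{Step 1: averaging over the high frequencies.} Write $Z_1=X+Y$, where $Y$ is stationary with spectral densities $\mu_i\mathbf 1_{|\lambda|>R}$ and $X$ is independent of $Y$. The affine terms are part of $X$. The function $\overline G(u)=\E\,G(u+Y(0))$ is $L$-Lipschitz, and stationarity gives
\[
\E[\Lambda(G\circ Z_1)\mid X]=\Lambda(\overline G\circ X)\le L\norm{\Delta X}_{L^2(S)}.
\]
The map $Y\mapsto\Lambda(G\circ(X+Y))$ is $2L$-Lipschitz on $L^2(T;\R^m)$. By (G1), it exceeds its conditional mean by more than $\rho/4$ with probability at most $\exp(-c\rho^2R^s)$. This probability is zero if $R=\infty$. Outside this exceptional event, $\mathcal E$ implies
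\begin{equation}\label{eq:dX}
\norm{\Delta X}_{L^2(S)}\ge\rho/(2L).
\end{equation}

\emph{Step 2: using the value constraint.} Let $\varphi$ be a smooth function supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\varphi_r=r^d\varphi(r\,\cdot)$. On $\mathcal E$, the gradient of $Z_1*\varphi_r$ is bounded by $Cr$ on $\{|x|\le7/8\}$. For small $c_3$, we therefore have on $S$
\[
|\Delta(Z_1*\varphi_r)|\le Crt=Cc_3\delta\le\delta/(4L).
\]
Together with \eqref{eq:dX}, this shows that the process $\Xi=\Delta(X-Z_1*\varphi_r)$ satisfies
\begin{equation}\label{eq:Xi}
\norm\Xi_{L^2(S)}\ge\rho/(4L).
\end{equation}

\emph{Step 3: the probability of \eqref{eq:Xi}.} Convolution with $\varphi_r$ preserves affine functions. So $\Xi$ is a centered stationary Gaussian process with independent components and spectral densities
\[
\widetilde\mu_i(\lambda)=|e^{i\lambda\cdot v}-1|^2\,\bigl|\mathbf 1_{|\lambda|\le R}-\widehat\varphi(\lambda/r)\bigr|^2\mu_i(\lambda).
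\]
By the moment conditions, and since $R\ge r$ and $s\ge2$,
\[
\widetilde\mu_i(\lambda)\le Ct^2|\lambda|^{2-s}\min(1,|\lambda|/r)^s\le Ct^2r^{2-s}.
\]
If $R=r$, the decay of $\widehat\varphi$ gives $\widetilde\mu_i\le Ct^2r^2\mu_i$, so that $\E|\Xi(0)|^2\le Cc_3^2\delta^2$. If $R=\infty$, the additional assumption gives $\E|\Xi(0)|^2\le Cc\,\delta^2$. In both cases, choosing the constants small enough yields $\E\norm\Xi_{L^2(S)}\le\rho/(8L)$. By (G1), the event \eqref{eq:Xi} has probability at most
\[
\exp(-c\rho^2t^{-2}r^{s-2})\le\exp(-c|S|r^s).
\]

Altogether, $\P(\mathcal E)\le\exp(-c\,\delta^2|S|R^s)+\exp(-c|S|r^s)$. Since $\delta$ is bounded, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stat}]
(i) Take $v=t\theta$ and $S=\{|x|\le3/4,\ -t<\theta\cdot x-b<0\}$. Then $\delta=2a$ and $|S|$ is of order $t$. By \eqref{eq:freq1}, for all small $\eps$,
\begin{equation}\label{eq:phistep}
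\phi(\eps)\ge c\,\eps^{-2(s-1)}.
\end{equation}

(ii) Take $S=\{|x|\le3/4\}$ and $v$ as in the definition of roughness. Then $\delta\ge ct^\beta$, so $\delta/t\to\infty$ as $t\to0$. By \eqref{eq:freq1} and monotonicity, $\phi(ct^\beta)\ge c\,t^{2\beta-(1-\beta)s}-C$. Hence $\phi(\eps)\ge c\,\eps^{2-(1-\beta)s/\beta}$ for all small $\eps$.

(iii) Choose $\beta<\beta'<\min(\alpha,1)$. With the same $S$ and $v$,
\[
\int|e^{i\lambda\cdot v}-1|^2\mu_i(\lambda)\,d\lambda\le4t^{2\beta'}\int|\lambda|^{2\beta'}\mu_i(\lambda)\,d\lambda=o(\delta^2).
\]
So \eqref{eq:freq2} applies and gives, for all small $\eps$,
\begin{equation}\label{eq:phiholder}
\phi(\eps)\ge c\,\eps^{-(1-\beta)s/\beta}.
\end{equation}
In each of the three cases, Lemma \ref{lem:lower} gives the stated lower rate.
\end{proof}

\subsection{Proof of Theorem \ref{th:holder}}

Let $I=[-\sqrt d,\sqrt d]$. To resolve distances down to $t$, Assouad's lacunary construction uses frequencies up to $1/t$. We stop it at the frequency $t^{\beta-1}$, and let a single oscillation of unit amplitude handle the remaining scales.

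\begin{lemma}\label{lem:embed}
There are an integer $m_\beta\ge5$, depending only on $\beta$, and a constant $C_*$, depending only on $(\beta,d)$, with the following property. For $t\in(0,1)$ and $r=t^{\beta-1}$, there is a smooth map $\Gamma\colon\R\to\R^{m_\beta}$ with $\Gamma(I)\subset[-1/2,1/2]^{m_\beta}$ and
\begin{equation}\label{eq:embed}
|u-u'|^\beta\le C_*|\Gamma(u)-\Gamma(u')|+t^\beta,\qquad u,u'\in I.
\end{equation}
For each $k\ge0$, the $k$-th derivative of $\Gamma$ is $O(r^k)$ on bounded sets, uniformly in $t$.
\end{lemma}

\begin{proof}
Choose an integer $p\ge1$ such that
\[
\frac1{2^{p(1-\beta)}-1}+\frac2{2^{p\beta}-1}\le\frac14.
\]
For $k=0,\dots,p-1$, let $\Gamma_k(u)$ be the sum of $2^{-j\beta}e^{i2^ju}$ over the $j\ge0$ with $j\equiv k \pmod p$ and $2^j\le r$. Identify $\mathbb C$ with $\R^2$, let $m_\beta=2p+3$, and set
\[
\Gamma(u)=c_*\bigl(u,e^{iru},\Gamma_0(u),\dots,\Gamma_{p-1}(u)\bigr).
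\]
The range condition holds for a small $c_*=c_*(\beta,d)$, and the derivative bounds are immediate.

Let $\ell=|u-u'|$. If $\ell\le t$, there is nothing to prove. If $t\le\ell\le1/r$, then $|e^{ir\ell}-1|\ge r\ell/2\ge\ell^\beta/2$. If $\ell\ge1$, the first coordinate suffices.

Finally, let $1/r\le\ell\le1$ and choose $j\ge0$ with $1/2<2^j\ell\le1$. Then $2^j\le r$, so the term of index $j$ appears in some $\Gamma_k$. Its increment between $u$ and $u'$ has modulus at least $2\sin(1/4)\,2^{-j\beta}$. For $q\ge1$, the terms of indices $j-qp$ and $j+qp$ have increments at most $2^{-j\beta}2^{-qp(1-\beta)}$ and $2\cdot2^{-j\beta}2^{-qp\beta}$ respectively. By the choice of $p$,
\[
|\Gamma_k(u)-\Gamma_k(u')|\ge\bigl(2\sin(1/4)-1/4\bigr)2^{-j\beta}\ge\ell^\beta/5.
\]
So \eqref{eq:embed} holds with $C_*=5/c_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:holder}]
Let $s=d+2\alpha$ and $\kappa=(1-\beta)s/\beta$, so that $\eps_n=n^{-1/(2+\kappa)}$. By \eqref{eq:cond}, we have $\kappa\ge d/\alpha$, $\kappa\ge m+2$ and $\alpha>\beta$. Put $L_0=C_*M$ and $K_0=2C_*$.

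For small $\eps$, apply Lemma \ref{lem:embed} with $t=\eps^{1/\beta}$, and append zero coordinates to $\Gamma$ if $m>m_\beta$. Let $w(x)=\Gamma(\theta\cdot x)$. By (G4), each component satisfies $\norm{w_i}_{\mathbb H}^2\le Cr^s=C\eps^{-\kappa}$. Then (G3) and (G4) give
\begin{equation}\label{eq:mass1}
\P(\norm{Z_1-w}_\infty\le\eps)\ge\exp(-C\eps^{-\kappa}).
\end{equation}

The function $G_0(y)=\min_{u\in I}\{g(u)+L_0|y-\Gamma(u)|\}$ is $L_0$-Lipschitz on $\R^m$. By \eqref{eq:embed},
\[
g(u)-M\eps\le G_0(\Gamma(u))\le g(u),\qquad u\in I.
\]
Let $G_\eps$ be the convolution of $G_0$ with a smooth probability density rescaled to a ball of radius $\eps$. Then $|G_\eps-G_0|\le L_0\eps$ and $|\partial_jG_\eps|\le L_0$, and the derivatives of order $k\ge1$ are $O(\eps^{1-k})$. By (G4), with Sobolev order $2+m/2$, we get $\norm{G_\eps}_{\mathbb H}^2\le C\eps^{-m-2}$.

As in \cite[Appendix C.1]{bl}, we combine (G3) with the Gaussian correlation inequality \cite{roy}:
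\begin{align}
&\P\bigl(\norm{Z_2-G_\eps}_\infty\le\eps,\ \max_j\norm{\partial_j(Z_2-G_\eps)}_\infty\le L_0\bigr)\notag\\
&\qquad\ge e^{-C\eps^{-m-2}}\,\P(\norm{Z_2}_\infty\le\eps)\prod_{j=1}^m\P(\norm{\partial_jZ_2}_\infty\le L_0)\ge\exp(-C\eps^{-\kappa}).\label{eq:mass2}
\end{align}
The events in \eqref{eq:mass1} and \eqref{eq:mass2} are independent. On their intersection, all the constraints hold and $\norm{Z_2\circ Z_1-z_0}_\infty\le C\eps$. By Lemma \ref{lem:dist}, it follows that $\phi(\eps)\le C\eps^{-\kappa}$ for all small $\eps$, and that condition (a) of Lemma \ref{lem:upper} holds with $N_n=n\eps_n^2=\eps_n^{-\kappa}$.

For condition (b), apply (G5) with $N=N_n$ to the $m+1$ conditioned components. The radii $CN_n^{-\alpha/d}$ and $CN_n^{-2/m}$ are $O(\eps_n)$. Layers that satisfy the constraints obey
\[
\norm{G\circ w-G'\circ w'}_\infty\le L\norm{w-w'}_\infty+\norm{G-G'}_\infty.
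\]
By Lemma \ref{lem:dist}(a), the compositions of the centers form the required net. Lemma \ref{lem:upper} thus gives contraction at rate $\eps_n$.

If $z_0$ is $\beta$-rough, then \eqref{eq:phiholder} holds as well. The second part of Lemma \ref{lem:lower} shows that the rate is exact.
\end{proof}

\subsection{Proof of Theorem \ref{th:step}}

For small $\alpha$, the net provided by (G5) is much coarser than $\eps_n$. The flatness of $\sigma$ near its extreme values makes up for this.

\begin{lemma}\label{lem:flat}
For every $\eta>0$ and every integer $q\ge2$, there is a constant $C_{\eta,q}$ such that
\[
|\sigma(u)-\sigma(u')|\le\eta\,(1-|\sigma(u)|)+C_{\eta,q}|u-u'|^q,\qquad u,u'\in\R.
\]
\end{lemma}

\begin{proof}
The function $f=1-\sigma$ is non-negative and non-increasing, and its derivatives are bounded. The Landau--Kolmogorov inequality $\norm{f'}_\infty\le C_q\norm f_\infty^{1-1/q}\norm{f^{(q)}}_\infty^{1/q}$, applied on the half-line $[u,\infty)$, gives $|f'(u)|\le Cf(u)^{1-1/q}$. Hence $f^{1/q}$ is Lipschitz. With Young's inequality, we obtain
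\[
|f(u)-f(u')|\le C\bigl(f(u)^{1/q}+|u-u'|\bigr)^{q-1}|u-u'|\le\eta f(u)+C_{\eta,q}|u-u'|^q.
\]
This is the claim for $u\ge0$. The case $u<0$ follows because $\sigma$ is odd.
\end{proof}

\begin{lemma}\label{lem:net}
Consider the prior of Theorem \ref{th:step}, with or without the value constraint, and let $z_0=z_{\theta,b}$. For every $\rho\in(0,1/2)$, condition (b) of Lemma \ref{lem:upper} holds with $\eps_n=n^{-\rho}$ and $N_n=n\eps_n^2$.
\end{lemma}

\begin{proof}
A prior draw has the form $z=\xi\sigma(w)$ with $|\xi|\le a$. Therefore, almost everywhere,
\[
|z-z_0|\ge a\,(1-|\sigma(w)|).
\]
Moreover, $z-z_0$ is non-positive on one side of the hyperplane and non-negative on the other. For any constant $\zeta$, we thus have $|z-z_0-\zeta|\ge|\zeta|$ on one of the two sides, so $|\zeta|\le C\norm{z-z_0-\zeta}_2$. Lemma \ref{lem:dist}(b) then gives $\norm{z-z_0}_2\le Ch(z,z_0)$.

By (G5), outside a set of prior probability $e^{-C_1N_n}$, the function $w$ is within $\lambda_n=CN_n^{-\alpha/d}$ in uniform norm of one of $e^{CN_n}$ functions $w'$. Since $\lambda_n$ decreases polynomially in $n$, we can fix $q$ such that $\lambda_n^q\le\eps_n$ for large $n$. Let $\xi'$ be the point nearest to $\xi$ in a grid of $[-a,a]$ with mesh $\eps_n$, and put $z'=\xi'\sigma(w')$. There are $e^{O(N_n)}$ such functions.

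By Lemma \ref{lem:flat}, almost everywhere,
\[
|z-z'|\le\eta|z-z_0|+(1+aC_{\eta,q})\eps_n.
\]
Hence $h(z,z')\le C\eta\,h(z,z_0)+C(1+aC_{\eta,q})\eps_n$, where $C$ does not depend on $\eta$. It remains to take $\eta=1/(4C)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:step}]
Let $s=d+2\alpha$. For small $\eps$, put $t=\eps^2$ and
\[
w(x)=(1-\tau)\,\sigma\bigl((\theta\cdot x-b)/t\bigr).
\]
The derivatives of $w$ of order $k\ge1$ are $O(t^{-k})$ and vanish outside the slab $\{|\theta\cdot x-b|\le t\}$. After a cutoff, the squared Sobolev norm of integer order $k\ge1$ is thus $O(t^{1-2k})$. Since $s/2\ge1$, (G4) gives $\norm w_{\mathbb H}^2\le Ct^{1-s}$. By (G3),
\begin{equation}\label{eq:mass3}
\P\bigl(\norm{Z_1-w}_\infty\le\tau,\ a-\eps\le\xi\le a\bigr)\ge c\,\eps\,e^{-\norm w_{\mathbb H}^2/2}\ge\exp(-C\eps^{-2(s-1)}).
\end{equation}
On this event, both constraints hold and $\sigma(Z_1(x))=\sgn(\theta\cdot x-b)$ outside the slab. Hence $\norm{\xi\sigma(Z_1)-z_{\theta,b}}_2\le C\eps$.

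Let $\eps_n=n^{-1/(2s)}$, so that $n\eps_n^2=\eps_n^{-2(s-1)}$. Lemma \ref{lem:dist}(b) gives condition (a) of Lemma \ref{lem:upper}, and Lemma \ref{lem:net} gives condition (b). So the posterior contracts at rate $\eps_n$. We also have $\phi(\eps)\le C\eps^{-2(s-1)}$ for all small $\eps$, which matches \eqref{eq:phistep}. By Lemma \ref{lem:lower}, the rate is exact.
\end{proof}

\subsection{Proof of Theorem \ref{th:free}}

\begin{proof}[Proof of part (i)]
In the previous proof, replace $w$ by $(\theta\cdot x-b)/t$. Then $\norm w_{\mathbb H}^2\le Ct^{-2}=C\eps^{-4}$, so the event in \eqref{eq:mass3} has probability at least $\exp(-C\eps^{-4})$. Outside the slab we have $|w|\ge1$, so this event still implies $\norm{\xi\sigma(Z_1)-z_{\theta,b}}_2\le C\eps$. Lemmas \ref{lem:upper} and \ref{lem:net} apply with $\eps_n=n^{-1/6}$.
\end{proof}

\begin{proof}[Proof of part (ii)]
We apply Lemma \ref{lem:upper} with $N_n=(\log n)^4$ and $n\eps_n^2=(\log n)^5$. All the functions involved are bounded by $A$, so Lemma \ref{lem:dist}(b) allows us to work in $L^2(T)$.

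For condition (a), let $J=\lceil\log_2n\rceil$ and $w(x)=(\theta\cdot x-b)/(2\sqrt d)$, so that $\norm w_\infty<1$. Consider the event on which
\[
\norm{Z_1-w}_\infty\le\frac1n,\quad
\max_{j<J}|\xi'_j|\le\frac1n,\quad
\sum_{j>J}\frac{|\xi'_j|}{j^2}\le\frac{A-a}4,\quad
\Bigl|\sum_{j\ge J}\frac{\xi'_j}{j^2}-a\Bigr|\le\frac1n.
\]
The first three conditions are independent and hold together with probability at least $e^{-CJ^2}$. Given the variables that they involve, the fourth asks that $\xi'_J$ lie in an interval of length $2J^2/n$ contained in $[-CJ^2,CJ^2]$. So the event has probability at least $e^{-CJ^4}$.

For large $n$, this event implies the two conditioning bounds. It also implies $|Z_2(u)-a\sgn u|\le3/n$ for $|u|\ge1/n$. Thus $|Z_2\circ Z_1-z_{\theta,b}|\le3/n$ outside the slab $\{|w|\le2/n\}$, and $\norm{Z_2\circ Z_1-z_{\theta,b}}_2^2\le C/n$. This proves (a).

For condition (b), let $\mathcal B_n$ consist of the draws with
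\[
|\nabla Z_1|\ge e^{-2C_1N_n},\qquad\sum_jj^{-2}|\xi'_j|\le n.
\]
The sum has a finite exponential moment. So, for large $n$, the complement has prior probability at most $Ce^{-2C_1N_n}+Ce^{-n}\le e^{-C_1N_n}$.

We can choose an integer $J'=O(N_n)$ such that, on $\mathcal B_n$, the slab $\{x\in T:|Z_1(x)|\le2^{-J'}\}$ has volume at most $1/n$. Outside this slab, the functions $\sigma(2^jZ_1)$ with $j\ge J'$ coincide. There,
\[
Z_2\circ Z_1=\sum_{j=1}^{J'}a_j\,\sigma(2^jZ_1)\qquad\text{with }\sum_j|a_j|\le n.
\]
Round the $a_j$ to a grid of mesh $n^{-2}$. Round the $d+1$ coefficients of $Z_1$, which lie in $[-1,1]$, to a grid of mesh $n^{-2}2^{-J'}$. Then truncate the resulting function to $[-A,A]$. The error is $O(1/n)$ outside the slab and at most $2A$ inside it, so it is $O(n^{-1/2})$ in $L^2(T)$. The logarithm of the number of functions obtained is $O(J'\log n)=O(n\eps_n^2)$. This proves (b).
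\end{proof}

\end{document}
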